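# Assignments, minimum cuts, and the size of dual greedy formulations over convex geometries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which linear optimization problems the dual greedy algorithm can solve when auxiliary variables are allowed. We consider dual greedy polyhedra whose choice function is substitutable. This class contains the submodular polyhedra and the dual greedy polyhedra of all posets and all convex geometries. We prove that if the $n\times n$ assignment polytope is an affine image of a face of such a polyhedron, then the polyhedron has at least $2^{n/8-1}$ variables, while $n2^{n-1}$ variables suffice. The number of inequalities, the size of their right-hand sides, and the real affine map are unrestricted. For minimum $s$–$t$ cuts and for stable sets in bipartite graphs we construct infinite families of instances with at most $m$ variables that require $2^{\Omega(m)}$ variables. The proofs rest on a description of the bounded faces of these polyhedra and on a coloring theorem for their affine images. The lower bound for assignments also holds for faces of arborescence polytopes, and for circuits whose gates are Lovász extensions of monotone submodular functions.

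*Keywords:* Dual greedy algorithm; Convex geometry; Submodularity; Extended formulation; Assignment polytope

## 1. Introduction

Edmonds' greedy algorithm for polymatroids [5] was carried over to antichains of posets by Faigle and Kern [6] and Krüger [17], and to convex geometries by Kashiwabara and Okamoto [16]. Fujishige [9] described these algorithms by choice functions and showed that substitutability of the choice function leads exactly to convex geometries. He also found base polyhedra among the projections of the faces of the resulting polyhedra.

How far does this class reach? A problem that is not greedy in its natural variables may become greedy in others. We therefore ask which polytopes are affine images of faces of such polyhedra with few variables. The first cases to decide are assignments and minimum cuts, whose classical algorithms use augmenting paths.

Earlier lower bounds do not decide them. Extension complexity gives nothing, since both problems have small linear programs, while some matroid polytopes do not [19]. Jerrum and Snir [13] proved that $(\max,+)$-circuits for the assignment problem have exponential size. Hertrich and Stargalla [12], in the work closest to ours, extended this to circuits with scalar multiplications. These circuits have no greedy steps, and a single greedy step can replace a superpolynomial amount of dynamic programming [14]. Lower bounds for primal–dual algorithms such as those of [2] restrict the way in which the input is read, which we do not.

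We prove exponential lower bounds for assignments, minimum cuts, and bipartite stable sets. They concern exact representations and hold for every substitutable choice function. Section 3 describes the bounded faces of the polyhedra. Section 4 shows that certain graphs on the vertices of an affine image can be colored with quadratically many colors. Sections 5 and 6 exhibit such graphs with exponential chromatic number. Section 7 treats circuits with greedy gates, and arborescences.

## 2. Dual greedy formulations

Let $E$ be a finite set. For $X\subseteq E$ and $x\in\mathbb R^E$ we write $\chi_X$ for the characteristic vector of $X$, $x(X)$ for $\chi_X\cdot x$, and $x|_X$ for the restriction of $x$ to $X$. Faces are nonempty, and a polyhedron is a face of itself. A vector *exposes* the face on which it is maximized.

A *choice function* is a map $C:2^E\to2^E$ with $C(X)\subseteq X$, and $C(X)\ne\emptyset$ whenever $X\neq\emptyset$. It is *substitutable* if

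**(S)** $C(X)\cap Y\subseteq C(Y)$ for all $Y\subseteq X\subseteq E$.

Put $\mathcal A=\{C(X)\mid\emptyset\ne X\subseteq E\}$, and for $f:\mathcal A\to\mathbb R$ put

$$P(f)=\{x\in\mathbb R^E\mid x(A)\le f(A)\ \ (A\in\mathcal A)\}.\tag{2.1}$$

All singletons belong to $\mathcal A$, so the recession cone of $P(f)$ is $-\mathbb R_+^E$. For $w\in\mathbb R^E_+$ consider the following procedure.

---

**Dual Greedy**

Start with $w'=w$. For $i=1,2,\dots$, as long as $w'\neq0$:

- let $A_i=C(\operatorname{supp}w')$ and $\lambda_i=\min\{w'(e)\mid e\in A_i\}$;
- replace $w'$ by $w'-\lambda_i\chi_{A_i}$.

---

The procedure gives $w=\sum_i\lambda_i\chi_{A_i}$ with all $\lambda_i>0$. Following [9], we call $P(f)$ a *dual greedy polyhedron* if

$$\max\{w\cdot x\mid x\in P(f)\}=\sum_i\lambda_if(A_i)\qquad(w\in\mathbb R^E_+).\tag{2.2}$$

**Remark 1.** Given a convex geometry, let $C(X)$ be the set of extreme points of the closure $\operatorname{cl}X$. If $Y\subseteq X$ and $e\in C(X)\cap Y$, then $(\operatorname{cl}Y)\setminus\{e\}=\operatorname{cl}Y\cap((\operatorname{cl}X)\setminus\{e\})$ is closed. Hence (S) holds. The steps of Dual Greedy are the steps with nonzero coefficient in the algorithm of [9,16]. Thus our results cover the whole class of [9, Theorem 3.3].

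A *dual greedy formulation* of a polyhedron $Q$ consists of

(i) a dual greedy polyhedron $P(f)\subseteq\mathbb R^E$ whose choice function satisfies (S),

(ii) a face $F$ of $P(f)$,

(iii) an affine map $\pi$ with $\pi(F)=Q$.

Its *size* is $|E|$. Let $\operatorname{dg}(Q)$ be the least size of such a formulation, or $+\infty$ if there is none. We make no assumption of integrality or computability.

**Example 1** (Base polytopes; [5]). Let $C(X)=X$ and let $f$ be submodular with $f(\emptyset)=0$. Then $P(f)$ is dual greedy, so every base polytope $Q\subseteq\mathbb R^n$ has $\operatorname{dg}(Q)\le n$. In particular this holds for the standard simplex. Hence, for any polytope $Q$, the value $\operatorname{dg}(Q)$ is at most the number of vertices of $Q$.

**Example 2** (Chains; cf. [6]). Let $E$ be a poset, let $C(X)$ be the set of maximal elements of $X$, and let $f\equiv1$. In a run of Dual Greedy take an element whose weight vanishes last, then an element whose removal made the first one maximal, and so on. This gives a chain meeting every $A_i$, and its characteristic vector attains (2.2). Hence $P(f)$ is dual greedy, and it equals the convex hull of the chains plus $-\mathbb R^E_+$.

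**Lemma 2.1.** *(i) If $Q'$ is an affine image of a face of $Q$, then $\operatorname{dg}(Q')\le\operatorname{dg}(Q)$.*

*(ii) Every polytope $Q$ with more than one point has a dual greedy formulation of least size in which $F$ is exposed by a positive vector.*

**Proof.** (i) The inverse image in $F$ of a face of $Q$ is a face of $F$.

(ii) Take a formulation of least size, let $w\ge0$ expose $F$, and put $X=\operatorname{supp}w$. Decreasing a coordinate outside $X$ keeps a point in $F$. Since $Q$ is bounded, $\pi$ does not depend on these coordinates.

The projection of $P(f)$ to $\mathbb R^X$ is described by the inequalities of (2.1) with $A\subseteq X$. By (S) we have $C(A)=A$ for $A\in\mathcal A$, so these are the inequalities belonging to the restriction of $C$ to $2^X$. This projection inherits (2.2), and the projection of $F$ is its face exposed by $w|_X$. $\square$

## 3. Bounded faces of dual greedy polyhedra

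Fix a chain $E=X_0\supsetneq X_1\supsetneq\dots\supsetneq X_k=\emptyset$, with *blocks* $B_i=X_{i-1}\setminus X_i$. For a polytope $F\subseteq\mathbb R^E$ let $F_i$ be its projection to $\mathbb R^{X_i}$. The *fiber* over $y\in F_i$ is

$$F_i(y)=\{z\in\mathbb R^{B_i}\mid(z,y)\in F_{i-1}\}.$$

We call $F$ a *tower* if it has the following property for some chain.

**(T)** For each $i$ and each ordering $\tau$ of $B_i$ there is an affine map $m_\tau:F_i\to\mathbb R^{B_i}$ such that, for every $y\in F_i$, the point $m_\tau(y)$ belongs to $F_i(y)$ and maximizes over $F_i(y)$ every vector that is nondecreasing along $\tau$.

Thus the fibers are base polytopes whose greedy vertices depend affinely on the later coordinates.

**Theorem 3.1.** *Let $P(f)$ be a dual greedy polyhedron whose choice function satisfies (S). Then every face $F$ exposed by a positive vector $w$ is a tower.*

**Proof.** Let $X_0,\dots,X_k$ be the successive supports of $w'$ in the run of Dual Greedy on $w$. Then $B_i\subseteq A_i=C(X_{i-1})$, and (2.2) gives

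$$F=\{x\in P(f)\mid x(A_i)=f(A_i)\ \ (i=1,\dots,k)\}.\tag{3.1}$$

By (S),

$$C(S\cup X_i)\cap B_i=S\qquad(\emptyset\neq S\subseteq B_i).\tag{3.2}$$

Let $\sigma=(e_1,\dots,e_N)$ be any ordering of $E$ that lists $B_1,\dots,B_k$ in turn, and put $Y_t=\{e_t,\dots,e_N\}$. By (3.2) we have $e_t\in C(Y_t)$. Hence the triangular system

$$x(C(Y_t))=f(C(Y_t))\qquad(t=1,\dots,N)\tag{3.3}$$

has a unique solution $v_\sigma$. On the input $\sum_t\chi_{C(Y_t)}$, Dual Greedy chooses $C(Y_1),\dots,C(Y_N)$, each with coefficient $1$. By (2.2), some point of $P(f)$ therefore satisfies (3.3), and so $v_\sigma\in P(f)$. Every $X_{i-1}$ occurs among the $Y_t$, so (3.1) gives $v_\sigma\in F$.

Now let $\tau=(b_1,\dots,b_r)$ be an ordering of $B_i$. Put $S_t=\{b_t,\dots,b_r\}$ and $R_t=C(S_t\cup X_i)$. By (3.1) and (3.2), every $z\in F_i(y)$ satisfies

$$z(S_t)\le f(R_t)-y(R_t\cap X_i)\qquad(t=1,\dots,r),\tag{3.4}$$

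with equality for $t=1$. Let $m_\tau(y)$ be the vector satisfying all of (3.4) with equality. It is an affine function of $y$. If $u$ is nondecreasing along $\tau$, then the expansion

$$u=u(b_1)\chi_{S_1}+\sum_{t\ge2}\bigl(u(b_t)-u(b_{t-1})\bigr)\chi_{S_t}$$

shows that

$$u\cdot z\le u\cdot m_\tau(y)\qquad(z\in F_i(y)).\tag{3.5}$$

It remains to prove that $m_\tau(y)\in F_i(y)$. Let $G_i\subseteq F_i$ be the convex hull of all the $v_\sigma|_{X_i}$. We show at the same time, by downward induction, that $G_i=F_i$. This is trivial for $i=k$. Assume it for some $i\ge1$.

The vector $v_\sigma|_{X_i}$ depends only on the order in which $\sigma$ lists $X_i$. Hence for $y=v_\sigma|_{X_i}$ we have $(m_\tau(y),y)=v_{\sigma'}|_{X_{i-1}}$, where $\sigma'$ arises from $\sigma$ by listing $B_i$ in the order $\tau$. Since $m_\tau$ is affine, it follows that $(m_\tau(y),y)\in G_{i-1}\subseteq F_{i-1}$ for all $y\in F_i$. Every $u$ is nondecreasing along some $\tau$, so (3.5) shows that $F_i(y)$ is the convex hull of the points $m_\tau(y)$. Thus $F_{i-1}=G_{i-1}$. $\square$

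**Remark 2.** Theorem 3.1 continues the analysis of [9, Section 5]. The additional information that we need is the affine dependence on $y$. Related iterated constructions with segments or simplices in place of base polytopes are known as Nakajima polytopes and Cayley towers; see [3].

**Lemma 3.2.** *Let $F$ be a tower and let $0\le j\le k$.*

*(i) For every $u\in\mathbb R^E$ there is an affine map $s:F_j\to F$ such that, for each $y\in F_j$, the point $s(y)$ is a maximizer of $u$ in*
$$K(y)=\{x\in F\mid x|_{X_j}=y\}.$$

*(ii) The projection to $\mathbb R^{X_j}$ of any face of $F$ is a face of $F_j$. In particular, $K(v|_{X_j})$ is a face of $F$ for every vertex $v$ of $F$.*

**Proof.** (i) For $j=0$ take the identity. Suppose that $s$ has been found for $j-1$. Write

$$u\cdot s(z,y)=u'\cdot z+u''\cdot y+\text{const}\qquad((z,y)\in F_{j-1}),$$

where $z\in\mathbb R^{B_j}$. Choose $\tau$ along which $u'$ is nondecreasing. By (T), the map $y\mapsto s(m_\tau(y),y)$ has the required property for $j$.

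(ii) Let $u$ expose the face and take $s$ from (i). The affine function $y\mapsto u\cdot s(y)$ attains its maximum over $F_j$ exactly at those $y$ for which $K(y)$ meets the face. $\square$

The *level* of an edge $[v,\bar v]$ of a tower is the largest $i$ with $v|_{B_i}\ne\bar v|_{B_i}$.

**Lemma 3.3.** *If $[v,\bar v]$ is an edge of level $i$, then*

$$(\bar v-v)|_{X_{i-1}}=\alpha(\chi_a-\chi_b)\tag{3.6}$$

*for some $\alpha>0$ and distinct $a,b\in B_i$.*

**Proof.** Put $y=v|_{X_i}=\bar v|_{X_i}$ and $\delta=(\bar v-v)|_{B_i}$. By Lemma 3.2(ii), the segment $[v|_{B_i},\bar v|_{B_i}]$ is an edge of $F_i(y)$. The vectors $u$ exposing it form a nonempty relatively open subset of the hyperplane $\delta^\perp$.

Suppose that such a $u$ has pairwise distinct entries. For small $\varepsilon>0$, the vectors $u$ and $u\pm\varepsilon\delta$ then increase along the same ordering $\tau$, and $m_\tau(y)$ maximizes all three. This point would be both ends of the edge, which is impossible. Hence $\delta^\perp$ is one of the hyperplanes $u(a)=u(b)$. $\square$

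We call $(a,b)$ in (3.6) the *type* of the directed edge $(v,\bar v)$. The type determines the level.

## 4. Conflict graphs

Let $Q$ be a polytope, and write $\langle q,q',\dots\rangle$ for the smallest face of $Q$ containing $q,q',\dots$. Let $H$ be a nonempty simple graph without isolated nodes whose nodes are vertices of $Q$. We call $H$ a *conflict graph* of $Q$ if the following holds.

**(K)** Let $q'$ and $q''$ be neighbors of $q$ in $H$, possibly equal. If $q+d\in\langle q,q',q''\rangle$, and $q'+\varepsilon d\in Q$ for some $\varepsilon>0$, then $d=0$.

In words, $q$ and $q'$ have no common feasible direction inside the face spanned by the three vertices. We denote the chromatic number of $H$ by $\operatorname{chr}(H)$.

**Theorem 4.1.** *Let $F\subseteq\mathbb R^E$ be a tower, let $\pi$ be affine, and let $H$ be a conflict graph of $Q=\pi(F)$. Then $\operatorname{chr}(H)\le|E|(|E|-1)$.*

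**Proof.** An *exit* of a node $q$ is a directed edge $(v,\bar v)$ of $F$ such that $\pi(v)=q$ and $\pi(\bar v)\in\langle q,q''\rangle\setminus\{q\}$ for some neighbor $q''$ of $q$. We use the following observation.

$(*)$ Let $q''$ be a neighbor of $q$ and let $K$ be a face of $F$. If $\pi(K)$ contains $q$ and another point of $\langle q,q''\rangle$, then $K$ contains an exit of $q$.

Indeed, $K\cap\pi^{-1}(q)$ is then a proper face of the face $K\cap\pi^{-1}(\langle q,q''\rangle)$, and the graph of the latter is connected.

By $(*)$ with $K=F$, every node has an exit. For each node choose an exit of least level, and color the node by the type of this exit. At most $|E|(|E|-1)$ colors are used.

Suppose that adjacent nodes $q$ and $q'$ receive the same color $(a,b)$, of level $i$. Let $(v,\bar v)$ and $(v',\bar v')$ be their chosen exits, and let $q''$ be a neighbor of $q$ with $\pi(\bar v)\in\langle q,q''\rangle$. Let $y,\bar y,y',\bar y'$ be the restrictions of $v,\bar v,v',\bar v'$ to $X_{i-1}$. By (3.6),

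$$\bar y'-y'=\varepsilon(\bar y-y)\quad\text{for some }\varepsilon>0.\tag{4.1}$$

Apply Lemma 3.2 with $j=i-1$. The sets $K(y)$, $K(y')$, and $K(\bar y)$ are faces of $F$ all of whose edges have level less than $i$. They contain no exit of $q$ or of $q'$. Hence $(*)$ gives

$$\pi(K(y))\cap\langle q,q'\rangle=\{q\},\qquad\pi(K(y'))\cap\langle q,q'\rangle=\{q'\},\qquad q\notin\pi(K(\bar y)).\tag{4.2}$$

For the last assertion, note that $\pi(K(\bar y))$ already contains the point $\pi(\bar v)$ of $\langle q,q''\rangle\setminus\{q\}$.

Put $G=\langle q,q',q''\rangle$. Let $c_1$ and $c_2$ expose the faces $\langle q,q'\rangle$ and $G$ of $Q$, respectively. For every $M>0$ the vector $c=c_1+Mc_2$ exposes $\langle q,q'\rangle$. The polytope $\pi(K(\bar y))$ meets $G$, so for large $M$ all maximizers of $c$ in this polytope lie in $G$. Fix such an $M$, and let $s$ be the map of Lemma 3.2(i) for the objective $x\mapsto c\cdot\pi(x)$. By (4.2),

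$$\pi(s(y))=q,\qquad\pi(s(y'))=q',\qquad\pi(s(\bar y))=q+d\in G\quad\text{with }d\ne0.$$

Since $\pi\circ s$ is affine, (4.1) yields $q'+\varepsilon d=\pi(s(\bar y'))\in Q$. This contradicts (K). $\square$

Lemma 2.1(ii) and Theorems 3.1 and 4.1 now give our general bound.

**Theorem 4.2.** *If $H$ is a conflict graph of a polytope $Q$, then $\operatorname{dg}(Q)\ge\sqrt{\operatorname{chr}(H)}$.*

**Remark 3.** Graphs on the vertices of a polytope were used for lower bounds by Bondarenko [1], who considered the clique number of the edge graph and a class of decision trees. The edges of a conflict graph need not be edges of the polytope.

## 5. The assignment polytope

Let $n\ge2$, and let $Q_n$ be the polytope of $n\times n$ doubly stochastic matrices. We identify its vertices with permutations. Let $H_n$ be the graph on all permutations in which $q$ and $q'$ are adjacent when $q^{-1}q'$ consists of one cycle of length greater than $n/2$, together with fixed points.

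**Lemma 5.1.** *$H_n$ is a conflict graph of $Q_n$.*

**Proof.** Let $q,q',q'',d$ satisfy the hypotheses of (K). The row sums of $d$ vanish, and $d$ can be negative only at entries where both $q$ and $q'$ equal $1$. Hence $d$ vanishes in every row in which $q$ and $q'$ differ.

The support of $q+d$ lies in the union of the supports of $q,q',q''$. By the preceding paragraph it lies in the union of those of $q$ and $q''$. These two permutations differ by a single cycle, so $d=t(q''-q)$ for some $t$. Each of $q'$ and $q''$ differs from $q$ in more than $n/2$ rows, so in some row both do. That row shows that $t=0$. $\square$

We use the following result of Kane, Lovett, and Rao.

**Proposition 5.2** ([15, Proposition 3.1]). *Let $m\ge3$ be odd, and let $U$ be a nonempty set of permutations of $m$ points, all of the same sign. Suppose that, for every even $t$ with $0<t<m$, the proportion of members of $U$ extending any given partial permutation on $t$ points is less than $2^{t/2}(m-t)!/m!$. Then two members of $U$ differ by an $m$-cycle.*

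The next proof follows their density increment argument and keeps track of the length of the cycle.

**Lemma 5.3.** $\operatorname{chr}(H_n)\ge2^{n/4-3/2}$.

**Proof.** Put $h=\operatorname{chr}(H_n)$. There is a stable set $U$ of $H_n$ whose members have the same sign, with $|U|\ge n!/(2h)$. For a partial permutation $\mu$ on $k$ points with $n-k$ odd, let $U_\mu$ be the set of its extensions in $U$, and put

$$\beta(\mu)=2^{-k/2}\frac{|U_\mu|}{(n-k)!}.$$

Choose $\mu$ to maximize $\beta$, and subject to this to maximize $k$. Averaging over the partial permutations on zero points or on one point, according to the parity of $n$, we obtain

$$\frac{2^{-3/2}}{h}\le\beta(\mu)\le2^{-k/2}.\tag{5.1}$$

Suppose that $k<n/2$. Then $m=n-k$ is odd and at least $3$. After relabeling, $U_\mu$ is a set of permutations of $m$ points, all of the same sign. If $\mu'$ extends $\mu$ to $t$ further points, where $t$ is even and $0<t<m$, then $\beta(\mu')<\beta(\mu)$. This says that $|U_{\mu'}|/|U_\mu|<2^{t/2}(m-t)!/m!$. By Proposition 5.2, two members of $U$ differ by a cycle of length $m>n/2$, although $U$ is stable.

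Hence $k\ge n/2$, and (5.1) gives the claim. $\square$

**Theorem 5.4.** *For all $n\ge2$, the least size of a dual greedy formulation of $Q_n$ with a substitutable choice function satisfies*

$$2^{n/8-1}\le\operatorname{dg}(Q_n)\le n2^{n-1}.$$

**Proof.** The lower bound follows from Theorem 4.2 and Lemmas 5.1 and 5.3.

The upper bound is the usual dynamic program over subsets. Let $E$ consist of the pairs $(S,j)$ with $j\in S\subseteq\{1,\dots,n\}$, and let $(S,j)<(S',j')$ if $S\subseteq S'\setminus\{j'\}$. The longest chains have $n$ elements and correspond to the permutations. In Example 2, their convex hull is the face exposed by $\chi_E$. The linear map sending the unit vector of $(S,j)$ to the matrix with a single $1$ in position $(|S|,j)$ maps this face onto $Q_n$. $\square$

**Remark 4.** The polytope $Q_n$ is the intersection of the base polytopes of two partition matroids. Thus one intersection can raise $\operatorname{dg}$ from at most $n^2$ to $2^{\Omega(n)}$. Also, Fujishige [8] showed that Faigle and Kern's dual greedy polyhedra are submodular flow polyhedra. Since $Q_n$ is a network flow polytope, there is no converse of polynomial size, even with faces, affine images, and arbitrary convex geometries.

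## 6. Minimum cuts and bipartite stable sets

For these problems we obtain bounds that are exponential in the number of variables. The conflict graph will be complete.

By a theorem of Gallager [11], there are constants $\rho,\delta,\ell>0$ with the following property. For infinitely many $n$ there is a binary linear code $W$ of length $n$, with $|W|\ge2^{\rho n}$ and minimum distance at least $\delta n$, that is defined by at most $n$ parity checks of at most $\ell$ coordinates each.

Define a graph $\Gamma$ on $\{1,\dots,n\}$ by joining any two coordinates that occur in a common check. Add $O(n)$ further edges so that any two disjoint sets of size at least $\delta n$ are joined by an edge. Such edges exist: $\lceil2n/\delta^2\rceil$ independent random pairs miss a given pair of sets with probability at most $e^{-2n}$, and there are at most $3^n$ pairs of disjoint sets. Thus $\Gamma$ has $O(n)$ edges. It also has the following property.

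**(P)** Let $I'$ and $I''$ be supports of nonzero codewords, and let $i\in I''\setminus I'$. Then $\Gamma$ has a path $i=i_0,\dots,i_r$ with $i_0,\dots,i_{r-1}\in I''\setminus I'$ and $i_r\in I'$.

Indeed, each check meets at most one component of the subgraph induced by $I''$. The component containing $i$ is therefore the support of a codeword and has at least $\delta n$ elements. So it meets $I'$ or is joined to $I'$.

Call the pairs $(i,a)$ with $1\le i\le n$ and $a\in\{0,1\}$ *literals*. A *link* is a set $e=\{(i,a),(j,b)\}$ of two literals such that $ij$ is an edge of $\Gamma$. Let $V$ consist of the literals and of two further elements $e^-,e^+$ for each link $e$. Define

$$O=\{x\in[0,1]^V\mid x(e^-)\le x(u)\le x(e^+)\ \text{ for every link }e\text{ and }u\in e\}.\tag{6.1}$$

This is the order polytope of a poset, so its vertices are its $\{0,1\}$-points. It has $O(n)$ variables and inequalities. For $z\in W$ define a vertex $q_z$ as follows. Its value at $(i,a)$ is $1$ if and only if $z_i=a$. Its values at $e^-$ and $e^+$ are the minimum and the maximum of its values on $e$.

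**Lemma 6.1.** *The complete graph on $\{q_z\mid z\in W\}$ is a conflict graph of $O$.*

**Proof.** Let $q=q_z$, $q'=q_{z'}$, $q''=q_{z''}$, and $d$ satisfy the hypotheses of (K). We apply two rules to the inequalities of (6.1), including the bounds.

(a) If an inequality is tight at $q$ or at $q'$, then $d$ satisfies its homogeneous form. In particular, $d$ vanishes wherever $q$ and $q'$ differ.

(b) If an inequality is tight at $q$, $q'$, and $q''$, then $d$ satisfies its homogeneous form with equality. In particular, $d$ vanishes wherever all three agree.

Put $I'=\operatorname{supp}(z+z')$ and $I''=\operatorname{supp}(z+z'')$. We first show that $d(u)=0$ for each literal $u=(i,a)$. By (a) and (b) we may assume that $i\in I''\setminus I'$. Take the path in (P), and let $u_t$ be the literal over $i_t$ with $q(u_t)=q(u)$.

Suppose that $q(u)=1$. For $t<r$, the values of $q,q',q''$ at $u_t$ are $1,1,0$. If $t+1<r$ and $e=\{u_t,u_{t+1}\}$, then (b) gives $d(u_t)=d(e^-)=d(u_{t+1})$. For the last link $e=\{u_{r-1},u_r\}$ we have $q(e^-)=1$ and $q'(e^-)=0$. Hence (a) gives

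$$0=d(e^-)\le d(u_{r-1})\le0.$$

Thus $d(u)=0$. If $q(u)=0$, the same argument applies with $e^+$ in place of $e^-$, the values $0$ and $1$ exchanged, and the inequalities reversed.

Now let $e$ be any link. One of the inequalities $x(e^-)\le x(u)$ with $u\in e$ is tight at $q$, so $d(e^-)\le0$. If $q(e^-)=0$ or $q'(e^-)=0$, then also $d(e^-)\ge0$. Otherwise both inequalities are tight at $q$ and $q'$, and one of them is tight at $q''$, so (b) applies. In either case $d(e^-)=0$. Symmetrically, $d(e^+)=0$. $\square$

For an undirected graph with terminals $s$ and $t$, the *cut dominant* is the convex hull of the characteristic vectors of the $s$–$t$ cuts, plus the nonnegative orthant.

**Theorem 6.2.** *There is a constant $\gamma>0$ such that, for infinitely many $m$, there exist*

*(i) a bipartite graph with at most $m$ nodes and at most $m$ edges whose stable set polytope $Q$ has $\operatorname{dg}(Q)\ge2^{\gamma m}$;*

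*(ii) an undirected graph with at most $m$ edges and terminals $s,t$ whose cut dominant $Q$ has $\operatorname{dg}(Q)\ge2^{\gamma m}$.*

**Proof.** Theorem 4.2 and Lemma 6.1 give $\operatorname{dg}(O)\ge2^{\rho n/2}$. By Lemma 2.1(i), it suffices to construct graphs of size $O(n)$ for which $O$ is an affine image of a face of $Q$. Write $p\prec r$ if $x(p)\le x(r)$ is one of the inequalities listed in (6.1).

(i) Take two nodes $p^0,p^1$ for each $p\in V$, and join $p^1$ to $r^0$ if $p=r$ or $p\prec r$. The stable set polytope of this bipartite graph is described by nonnegativity and the edge inequalities. Its face on which $x(p^0)+x(p^1)=1$ for all $p$ projects onto $O$ by the coordinates $x(p^1)$.

(ii) We use the correspondence between minimum cuts and closed sets; cf. [18]. On $V\cup\{s,t\}$ take arcs $(s,p)$ and $(p,t)$ for $p\in V$, and arcs $(r,p)$ for $p\prec r$. For each arc choose a directed $s$–$t$ path through it. Let $c>0$ be the sum of the characteristic vectors of these paths, and regard $c$ as a capacity vector on the underlying undirected graph.

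The cut determined by a node set $U$ with $s\in U$ and $t\notin U$ has capacity at least the number of chosen paths. Equality holds exactly when no arc enters $U$, that is, when $\chi_{U\cap V}\in O$. The face of the cut dominant minimizing $c$ is the convex hull of these cuts. It projects onto $O$ by the coordinates of the edges $pt$. $\square$

**Remark 5.** By Example 1, the bound in (i) is best possible apart from the value of $\gamma$. The stable sets of a bipartite graph are the antichains of a poset. Thus a heaviest chain is always found by a dual greedy system in the original variables (Example 2), whereas the antichain polytope may need exponentially many.

## 7. Two extensions

We first turn to circuits. A *greedy circuit* is an acyclic network whose input nodes hold affine functions of a vector $c$. A gate with entering wires $B$, carrying values $g_e$ $(e\in B)$, returns

$$\max\Bigl\{\sum_{e\in B}g_e\,z(e)\Bigm|z\in D\Bigr\},$$

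where $D\subseteq\mathbb R_+^B$ is a base polytope attached to the gate. In other words, the gate evaluates the Lovász extension of a monotone submodular function. Sums, maxima, and nonnegative scalar multiples are special cases. So is the maximum weight of a base in any matroid.

**Theorem 7.1.** *Let $H$ be a conflict graph of a polytope $Q$. Every greedy circuit that computes $\max\{c\cdot q\mid q\in Q\}$ for all real $c$ has at least $\sqrt{\operatorname{chr}(H)}$ wires. For $Q=Q_n$ it has at least $2^{n/8-1}$ wires.*

**Proof.** The gates are continuous and positively homogeneous. Replacing $c$ by $tc$, dividing by $t$, and letting $t\to\infty$, we may assume that the inputs are linear.

Number the gates on which the output depends as $1,\dots,k$, in topological order. Let $B_i$ and $D_i$ be the set of entering wires and the base polytope of gate $i$, and let $E$ be the union of the $B_i$. For $x\in\mathbb R^E$ and $i<k$, let $\mu_i(x)$ be the sum of $x$ over the wires in $E$ leaving gate $i$, and put $\mu_k=1$. Define

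$$F=\{x\in\mathbb R_+^E\mid x|_{B_i}\in\mu_i(x)D_i\ \ (i=1,\dots,k)\}.$$

Each $\mu_i$ is nonnegative and depends affinely on the later blocks only. Thus (T) holds, with $m_\tau$ equal to $\mu_i$ times the corresponding greedy vertex of $D_i$.

If a wire $e$ leaves an input node holding $a_e\cdot c$, put $\pi(\chi_e)=a_e$. For all other wires put $\pi(\chi_e)=0$, and extend $\pi$ linearly. Maximizing $c\cdot\pi(x)$ over the blocks $B_1,\dots,B_k$ in turn evaluates the circuit. Hence $\pi(F)=Q$, and Theorem 4.1 applies. $\square$

**Remark 6.** Theorem 7.1 extends the exponential size bounds of [12,13] for assignments to circuits with arbitrary greedy gates, at any depth. It counts wires and makes no claim to improve the exponents obtained there.

We next consider a dual greedy system outside (S). The shortest arborescence algorithm of Edmonds [4] and Fulkerson [10] is the basic example of Frank's framework [7]. Its choice rule is not substitutable, since an arc can leave the chosen cut while its weight is still positive. The coloring bound nevertheless survives.

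**Theorem 7.2.** *Let $F$ be a face of the polytope of spanning $r$-arborescences of a digraph with $N$ arcs, let $\pi$ be affine, and let $H$ be a conflict graph of $Q=\pi(F)$. Then $\operatorname{chr}(H)\le N^2$. For $Q=Q_n$ we have $N\ge2^{n/8-1}$.*

**Proof.** We identify arborescences with their characteristic vectors. Call a nonempty node set $K$ with $r\notin K$ *tight* for a face if every arborescence of the face enters $K$ exactly once. Equivalently, $K$ induces a subtree in each of them. The head of the entering arc is then an ancestor of all nodes of $K$. The union of two intersecting tight sets is tight. By Edmonds' description of the polytope [4], an arborescence lies in a face if it uses only arcs occurring in that face and enters each tight set once.

Let $T_u$ be the set of descendants of $u$ in $T$, including $u$. Let $T[Y:T']$ arise from $T$ by replacing its arcs with head in $Y$ by those of $T'$. Let $Z(T,T')$ be the set of nodes whose paths from $r$ differ in $T$ and $T'$. This set is closed under taking descendants in either arborescence.

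In this proof an *exit* of a node $q$ of $H$ is a pair $(T,T'')$ of arborescences in $F$ with $\pi(T)=q$ and $\pi(T'')\in\langle q,q''\rangle\setminus\{q\}$ for some neighbor $q''$. Choose an exit for which $Z=Z(T,T'')$ has least size. Let $b=(z,y)$ be an arc of $T''$ entering $Z$, and let $a=(p,u)$ be the arc by which the path of $T$ from $r$ to $y$ enters $Z$. Then $p,z\notin Z$ and $y\in T_u\subseteq Z$. Color $q$ by $(a,b)$.

Suppose that a neighbor $q'$ of $q$ has the same color, and let $T'$ be the first member of its chosen exit. Then

$$a\in T\cap T',\qquad y\in Y:=T_u\cap T'_u,\qquad z\notin T_u\cup T'_u.$$

Let $G_1\subseteq G_2$ be the inverse images in $F$ of $\langle q,q'\rangle$ and $\langle q,q',q''\rangle$.

*Step 1: $T^1=T[Y:T']$ is an arborescence in $G_1$, and $\pi(T^1)=q$.*

Follow the arcs of $T^1$ backwards. From $T_u\setminus Y$ we reach $Y$, from $Y$ we leave $T_u$, and from outside $T_u$ we reach $r$. So $T^1$ is an arborescence.

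Let $K$ be tight for $G_1$, and let $T$ and $T'$ enter it at nodes $k$ and $k'$. Then $T^1$ enters $K$ twice only if $k\notin Y$ and $k'\in Y$. If $k'\in Y$, then $K\subseteq T'_u$, so $p\notin K$. Since $K$ is a subtree of $T$ meeting $T_u$, it follows that $K\subseteq T_u$, and so $k\in Y$. Thus $T^1\in G_1$.

Finally, $Z(T,T^1)\subseteq T_u\setminus\{u\}\subsetneq Z$. Hence $(T,T^1)$ is not an exit, and $\pi(T^1)=q$.

*Step 2: a common move at $T^1$ and $T'$.*

Let $S$ be the largest set that is tight for $G_2$, contains $y$, and avoids $z$. It exists, since $\{y\}$ is such a set and such sets are closed under union. The arborescence $T''$ enters $S$ by $b$, so $S\subseteq T''_y\subseteq Z$ and $p\notin S$. As $S$ is a subtree of both $T$ and $T'$ containing $y$, we get $S\subseteq Y$.

Let $R$ be $T^1$ or $T'$. The path of $R$ from $r$ to $z$ avoids $S$, so $R[S:T'']$ is an arborescence. We claim that it lies in $G_2$. Let $K$ be tight for $G_2$. If $K\subseteq S$ or $K\cap S=\emptyset$, then $K$ is entered once. Otherwise $K\cup S$ is tight and larger than $S$, so $z\in K$. Then $T''$ enters $K$ at an ancestor of $z$, which lies outside $Z$ and hence outside $S$. Therefore $R[S:T'']$ enters $K$ only by an arc of $R$, and so exactly once. This proves the claim.

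Since $S\subseteq Y$, the arborescences $T^1$ and $T'$ have the same arcs with head in $S$. The two replacements therefore change $\pi$ by the same vector $d$. We have $q+d\in\langle q,q',q''\rangle$ and $q'+d\in Q$, so (K) gives $d=0$. Hence $(T^2,T'')$ is an exit of $q$, where $T^2=T^1[S:T'']$. But $Z(T^2,T'')\subseteq Z\setminus\{y\}$, contrary to the choice of $Z$. $\square$

**Remark 7.** We have not proved these bounds for arbitrary choice functions, nor for the systems with other recession cones in [9, Section 7]. Whether Theorem 4.2 holds without (S), possibly with a smaller positive power of $\operatorname{chr}(H)$, remains open.
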